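\documentclass{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[Learning multi-ridge functions from pooled queries]{Learning multi-ridge
functions from a dimension-free number of pooled queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many weighted sums of function values are needed to learn the row
space of $A\in\R^{k\times d}$, to arbitrary accuracy, from a multi-ridge
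function $f(x)=g(Ax)$. The low-rank method of Tyagi and Cevher uses at least
order $kd$ such sums, in line with the $k(d-k)$ degrees of freedom of the
subspace. We prove that the optimal number is $p(d-k)+O(k^2)$, where $p$ is the
dimension of the space of directions along which $g$ is a polynomial. If there
is no such direction, then $2k$ randomized measurements suffice in every
dimension. The profile $g$ may be unknown within a compact class, and need only
be continuous. For sums of $k$ logistic or Gaussian ridge functions we give a
polynomial time scheme with $3k$ non-adaptive measurements, each combining
polynomially many function values of polynomial bit precision. The lower bound
holds for all adaptive randomized algorithms.
\end{abstract}

\maketitle

\section{Introduction}

The cost of approximating a function of many variables depends on its structure
and on the kind of information that can be collected about it.
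Information-based complexity distinguishes two main kinds, function values and
general linear measurements, and asks how many of either are needed for a given
error \cite{NW,KU}. Smoothness alone usually leaves this number exponential in
the dimension $d$. A standard structural remedy is the \emph{multi-ridge} model
\begin{equation}\label{eq:model}
 f(x)=g(Ax),\qquad A\in\R^{k\times d},\quad k\ll d,
\end{equation}
together with its additive special case
\begin{equation}\label{eq:additive}
 f(x)=\sum_{n=1}^k g_n(a_n^Tx).
\end{equation}
Once the row space $V$ of $A$ is known, only a $k$-variate problem remains. All
dependence on $d$ therefore lies in the search for $V$.

Tyagi and Cevher \cite{TC} find $V$ by low-rank matrix recovery. An unusual
feature of their decoder is that it never sees an individual value of $f$. It
receives only the sums
\begin{equation}\label{eq:TC}
 y_i=\sum_{j=1}^{m_{\mathcal X}}
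 \frac{f(\xi_j+\epsilon\phi_{i,j})-f(\xi_j)}{\epsilon},
 \qquad i=1,\dots,m_\Phi .
\end{equation}
We call a weighted sum of function values a \emph{pooled query}. The number
$m_\Phi=O(k(d+m_{\mathcal X}))$ does not depend on the target accuracy, and it
is the cost reported in their experiments. For a logistic ridge function they
observe $m_\Phi\approx1.45\,d$. Since $V$ has $k(d-k)$ degrees of freedom, this
looks close to optimal. We ask how many pooled queries are actually needed. For
the logistic function, two suffice.

\paragraph{\bf Previous work.} Two lines of research are relevant.

The first recovers \eqref{eq:model} from function values. Cohen et al.\
\cite{CDDKP} and Fornasier, Schnass and Vyb\'iral \cite{FSV} use compressed
sensing when the rows of $A$ are compressible. This assumption is removed in
\cite{TC}, and related gradient sketches appear in \cite{CEW,EWLC}. Without a
conditioning assumption, recovery from point values suffers from the curse of
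dimensionality \cite{MUV}, although analytic profiles behave better
\cite{ZMR}. The additive model is identified from derivatives in
\cite{BP,FVD}, and robust query algorithms are given in \cite{DKKTZ,Liu}.
Every scheme that we know for arbitrary $A$ passes at least order $d$ numbers
to its decoder.

The second line studies nonlinear information. Krieg, Novak and Ullrich
\cite{KNU} recover a vector in $\R^d$ to any accuracy from
$\lceil\log_2d\rceil+1$ adaptive continuous measurements. They also observe
\cite[Remark 5]{KNU} that one random continuous measurement is enough: it
returns the label of the cell that contains the vector in a randomly shifted
family of separated cubes. We use this labelling idea. Our measurements,
however, must be linear in $f$, and they reach $A$ only through an unknown
profile. That non-polynomial profiles generate rich function spaces is familiar
from universal approximation \cite{LLPS}. There the profile is univariate and
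known, and the approximating sum is built for it.

\paragraph{\bf Our contributions.} Let $p$ be the dimension of the space of
directions along which $g$ is a polynomial.

First, we show that $p(d-k)+p(p+1)/2+2(k-p)$ pooled queries determine $V$ to any
accuracy (Theorem \ref{thm:main}). For $p=0$ this is $2k$, whatever $d$ is. The
main step is that two random linear measurements of an \emph{arbitrary} form of
high degree reveal its whole logarithmic gradient at a random complex point.

Second, we give an explicit polynomial time scheme for \eqref{eq:additive} with
$3k$ non-adaptive queries, and a trade-off between the number of queries and
their precision (Theorem \ref{thm:efficient}). It covers the logistic and
Gaussian examples of \cite{TC}.

Third, we prove that $p(d-k)$ queries are necessary, even for adaptive
randomized algorithms (Theorem \ref{thm:lower}). This determines the complexity
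up to an additive term independent of $d$. The same argument shows that, for the
usual profiles, $k(d-k)$ queries are necessary whenever the size of the pools
does not grow with the accuracy, as is the case in \eqref{eq:TC}.

These results concern the number of linear measurements. They do not reduce the
number of function values entering the pools, or the number of bits needed to
describe $V$.

\paragraph{\bf Notation.} We write $\Ball^d$ for the closed Euclidean unit ball,
$|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $P_V$ for
the orthogonal projection onto $V$, and $\partial_v=\sum_iv_i\partial_i$. A
\emph{form} is a homogeneous polynomial. It is \emph{real} if its coefficients
are real; we also evaluate real forms at complex points. A standard complex
Gaussian vector has independent entries with density $\pi^{-1}e^{-|z|^2}$.

\section{Setup and Assumptions}

\paragraph{\bf Problem statement.} Let $1\le k<d$, and let $f(x)=g(Ax)$ on
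$\Ball^d$, where $AA^T=I_k$ and $g:\Ball^k\to\R$ is continuous. A pooled query
of size $s$ consists of points $x_1,\dots,x_s\in\Ball^d$ and real weights
$c_1,\dots,c_s$. The oracle returns the single number
\begin{equation}\label{eq:pool}
 \sum_{j=1}^s c_jf(x_j).
\end{equation}
Algorithms may be randomized and adaptive, and are Borel measurable in their
random seed and the answers. An algorithm \emph{recovers $V$ to accuracy
$\delta$} if it returns a $k$-dimensional subspace $\widehat V$ with
$\|P_V-P_{\widehat V}\|\le\delta$.

For a class $\G$ of profiles, let $m^*(\G,d)$ be the least $m$ with the
following property. For every $\delta\in(0,1)$, some algorithm with $m$ pooled
queries recovers $V$ to accuracy $\delta$ with probability at least $1-\delta$,
for each $g\in\G$ and each $A$. The algorithm knows $\G$ but not $g$.

\paragraph{\bf Polynomial directions.} Put
\[
 \mathcal P(g)=\{v\in\R^k:\ \partial_v^\ell g=0\text{ for some }\ell\ge1\},
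 \qquad p(g)=\dim\mathcal P(g),
\]
with derivatives taken as distributions on the open ball. This is a linear
subspace, by the binomial expansion of $(\partial_v+\partial_{v'})^{\ell+\ell'}$.
By mollification, $\partial_v^\ell g=0$ holds for $v\ne0$ exactly when $g$ is a
polynomial of degree less than $\ell$ on every chord parallel to $v$. For an
additive profile, $p(g)$ is the number of atoms $g_n$ that are polynomials.

\paragraph{\bf Assumptions.} We call a non-empty class $\G$ \emph{admissible} if
it is compact in $C(\Ball^k)$ and $\partial_vg\neq0$ for all $g\in\G$ and
$v\ne0$. The second condition says only that $f$ determines $V$. We set
$p(\G)=\max_{g\in\G}p(g)$.

For example, \cite{FSV,TC} assume a $C^2$ bound on $g$ and
$\sigma_k(H^f)\ge\alpha>0$, where $H^f$ is the average of $\nabla f\nabla f^T$
over the sphere. The $C^1$ closure of that class is admissible. For a
non-parametric class with $p(\G)=0$, fix positive numbers $\alpha_\ell$, decaying
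as fast as desired. Take the $1$-Lipschitz profiles bounded by $1$ that, for
every $\ell$ and every $v\ne0$, are at uniform distance at least $\alpha_\ell$
from all continuous solutions of $\partial_v^\ell h=0$.

\section{Learning Multi-Ridge Functions from Pooled Queries}

We first associate with $f$ a form whose gradients lie in the complexification
of $V$. We then extract one such gradient from two measurements, and repeat this
step to build a basis of $V$.

\subsection{Observation model}
For a smooth real function $\psi$ with compact support in the open ball, define
\begin{equation}\label{eq:form}
 F_\psi(z)=\int f(x)\,\partial_z^\ell\psi(x)\,dx .
\end{equation}
This is a real form of degree $\ell$ in $z$. For $u\perp V$ we have
$\partial_uf=0$, and hence
$\partial_uF_\psi(z)=\ell\int f\,\partial_u\partial_z^{\ell-1}\psi=0$. Therefore
\begin{equation}\label{eq:gradinV}
 \nabla F_\psi(z)\in V+\mathrm iV\qquad\text{for all }z\in\C^d .
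\end{equation}
Let $\widetilde F_\psi$ be obtained by replacing the integral in
\eqref{eq:form} with a Riemann sum. Every real linear functional of the
coefficients of $\widetilde F_\psi$ is then a single pooled query.

\subsection{Recovery of a gradient from two measurements}
Near a random complex point, any polynomial of high degree resembles an
exponential. The next lemma, proved in Appendix \ref{ap:exp}, is an elementary
statement of this kind, in the spirit of Wiman--Valiron theory \cite{Hay}. Its
bounds do not depend on the coefficients.

\begin{lemma}\label{lem:exp}
Let $F\neq0$ be a form of degree $\ell\ge1$ on $\C^n$, let $w$ be standard
complex Gaussian, and put
\begin{equation}\label{eq:zeta}
 \zeta=\frac{\nabla F(w)}{\ell F(w)} .
\end{equation}
For each $i$ we have $\E|\zeta_i|\le3$. Moreover, there is a random variable
$Z_i\ge0$ with $\E Z_i\le5\ell^{-1/2}$ such that, almost surely,
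\[
 \left|\frac{F(w+\tau e_i/\ell)}{F(w)\,e^{\tau\zeta_i}}-1\right|
 \le2|\tau|^{3/2}Z_i
 \qquad\text{whenever }|\tau|^{3/2}Z_i\le\tfrac14 .
\]
\end{lemma}

A linear combination of the values $F(w+\tau e_i/\ell)$, divided by $F(w)$, is
thus close to an exponential sum in $\zeta$. We are free to choose this sum, and
we choose it to approximate the label of a small cell containing $\zeta$. This
gives the following result, proved in Appendix \ref{ap:two}.

\begin{prop}\label{prop:two}
For every $n\ge1$ and $\delta\in(0,1)$ there are a degree $\ell$ and a
randomized procedure with the following property. The procedure draws a standard
complex Gaussian $w\in\C^n$ and evaluates, non-adaptively, two real linear
functionals of an unknown real form $F$ of degree $\ell$ in $n$ variables. For
every $F\ne0$, with probability at least $1-\delta$, it returns $\widehat\zeta$
with $|\widehat\zeta-\zeta|\le\delta$, where $\zeta$ is given by \eqref{eq:zeta}.
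\end{prop}

\subsection{The learning scheme}
Algorithm \ref{alg} finds one direction of $V$ in each round. While more than $p$
dimensions of $V$ remain, one of the remaining directions is not polynomial.
Non-zero forms of every degree are then available, and Proposition
\ref{prop:two} applies. In the last $p$ rounds we measure a gradient coordinate
by coordinate. The parameters are fixed in Appendix \ref{ap:step}.

\begin{algorithm}[ht]
\caption{Estimating $V$ from pooled queries}\label{alg}
\begin{algorithmic}[1]
\For{$j=0,\dots,k-1$}
\State Let $S=\operatorname{span}(v_1,\dots,v_j)$. Choose a large degree $\ell$
if $j<k-p$, and $\ell=1$ otherwise.
\State Draw a test function $\psi$ at random and restrict $\widetilde F_\psi$ to
$S^\perp$.
\State If $j<k-p$, obtain $\widehat\zeta$ from two queries by Proposition
\ref{prop:two}. Otherwise query the $d-j$ coefficients of the linear form and
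compute $\widehat\zeta=\zeta$.
\State Let $v_{j+1}$ be the longer of $\re\widehat\zeta$ and
$\im\widehat\zeta$, normalized.
\EndFor
\State Return $\widehat A=[v_1,\dots,v_k]^T$ and its row space $\widehat V$.
\end{algorithmic}
\end{algorithm}

\section{Analysis of Learning from Pooled Queries}

\subsection{Approximation of $A$}
The directions from earlier rounds lie only approximately in $V$. The following
lemma, proved in Appendix \ref{ap:step}, shows that this does no harm if they are
accurate enough. Greater accuracy requires no additional queries.

\begin{lemma}\label{lem:step}
Let $\G$ be admissible, $p=p(\G)$, $0\le j<k$ and $\delta\in(0,1)$. There are
$\eta>0$ and parameters for round $j$ of Algorithm \ref{alg} such that the
following holds for all $g\in\G$ and all $A$. If $v_1,\dots,v_j$ are orthonormal
and $\dist(v_i,V)\le\eta$ for $i\le j$, then with probability at least $1-\delta$
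the round returns a unit vector $v_{j+1}$, orthogonal to them, with
$\dist(v_{j+1},V)\le\delta$.
\end{lemma}

\subsection{Approximation of $f$}
Combining the rounds gives our main upper bound. Its proof is in Appendix
\ref{ap:main}.

\begin{theorem}[Main recovery theorem]\label{thm:main}
Let $\G$ be admissible, $p=p(\G)$ and $\delta\in(0,1)$. With suitable parameters,
Algorithm \ref{alg} makes
\[
 p(d-k)+\frac{p(p+1)}2+2(k-p)
\]
pooled queries in $k$ rounds. For each $g\in\G$ and each $A$, it recovers $V$ to
accuracy $\delta$ with probability at least $1-\delta$.

If the gradients of the profiles are bounded by $C_2$ and $C_2$-Lipschitz, then
$C\delta^{-k/2}$ further point queries give $\widehat f$ with
$\|f-\widehat f\|_\infty\le\delta$, with the same probability. The constant $C$
depends only on $k$ and $C_2$.
\end{theorem}

\begin{remark}
(i) If $p=0$, the total number of measurements needed to approximate $f$
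uniformly is independent of $d$. Not knowing the basis costs at most $2k$
measurements.

(ii) The bound never exceeds $kd$. For the class considered in \cite{TC}, it
removes the dependence of $m_\Phi$ on $\alpha$. That parameter now affects only
the design of the pools.

(iii) The pools come from Runge's theorem and a compactness argument. We do not
bound their size in this generality.
\end{remark}

\subsection{Impact of measurement noise and computational cost}
For the additive model all resources can be made polynomial. We say that the
oracle has \emph{precision $b$} if it returns \eqref{eq:pool} with an arbitrary
error of size at most $2^{-b}\sum_j|c_j|$. This holds, for instance, if each
function value is perturbed by at most $2^{-b}$.

For $K\ge1$, let $\mathcal A_K$ consist of the $g\in C^\infty[-1,1]$ with
$\|g\|_\infty\le K$ such that, for all $\ell\ge1$,
\begin{equation}\label{eq:atoms}
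 \|g^{(\ell)}\|_\infty\le(2\ell)^{K\ell},\qquad
 |g^{(\ell)}(0)|+|g^{(\ell+1)}(0)|\ge(2\ell)^{-K\ell}.
\end{equation}
The logistic function and all Gaussians belong to some $\mathcal A_K$. The upper
bounds follow from Cauchy's estimates. The expansion
\[
 \frac1{1+e^{-y}}=\frac12+\sum_{j\ge0}\frac{2y}{y^2+(2j+1)^2\pi^2}
\]
gives $|g^{(\ell)}(0)|\ge2\,\ell!\,\pi^{-\ell-1}$ for odd $\ell$. A Gaussian
$g(y)=ce^{-(y+y_0)^2/2\sigma^2}$ satisfies
$\sigma^2g^{(\ell+1)}(0)+y_0g^{(\ell)}(0)+\ell g^{(\ell-1)}(0)=0$. Running this
recurrence backwards shows that the sum in \eqref{eq:atoms} is at least
$|g(0)|(1+\sigma^2+|y_0|)^{-\ell}$.

\begin{theorem}\label{thm:efficient}
Let $f$ have the form \eqref{eq:additive}, with orthonormal $a_n$ and unknown
atoms $g_n\in\mathcal A_K$. Let $\delta\in(0,1/2)$ and $t\in\{1,\dots,d\}$. There
are an integer $\ell\le t^2(k\delta^{-1}\log 2d)^{O(1)}$ and a non-adaptive
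randomized algorithm that makes
\[
 k\bigl(2+\lceil d/t\rceil\bigr)
\]
pooled queries, each of size $O(kt\ell^3)$ and precision
$b=O_K(\ell\log(\ell d))$. With probability at least $1-\delta$ it returns unit
vectors $\widehat a_1,\dots,\widehat a_k$ such that, up to order and signs,
$|\widehat a_n-a_n|\le\delta$ for all $n$. For fixed $K$, the number of
arithmetic operations is polynomial in $d$ and $1/\delta$.
\end{theorem}

The proof is in Appendix \ref{ap:efficient}. As in \eqref{eq:TC}, the queries are
sums of finite differences, but now of order about $\ell$. The atoms are
separated by Prony's method; the use of such moment problems for ridge sums goes
back at least to Buhmann and Pinkus \cite{BP}. The choice $t=d$ gives $3k$
queries.

\begin{remark}
The precision has to grow with $t$. Let $k=1$ and let $\delta$ be a small
constant. An oracle of precision $b$ can round its answers so that $m$ queries
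have at most $O(K2^b)^m$ outcomes, while $e^{\Omega(d)}$ directions must be
distinguished. Hence $m=O(d/t)$ forces $b\ge\Omega(t)-O_K(1)$. Theorem
\ref{thm:efficient} uses $t^2$ bits, up to logarithmic factors.
\end{remark}

\section{Information Complexity of Learning from Pooled Queries}

Theorem \ref{thm:main} shows that counting parameters does not give a valid lower
bound in this model. A query can be a smooth function of $A$ and still be nearly
constant on each of many cells that together fill most of the parameter space. We
show that this cannot happen at all scales if the queries come from a family of
bounded complexity.

We use \emph{definable} to mean definable in a fixed o-minimal expansion of the
real field \cite{vdD}. Semialgebraic functions are definable, and by Wilkie's
theorem \cite{Wil} the exponential function may be included. A family
$\{\phi_c\}$ with a finite-dimensional parameter $c$ is definable if
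$(c,x)\mapsto\phi_c(x)$ is. A \emph{strategy} of length $m$ evaluates $m$ members
of the family at an unknown point, each chosen as an arbitrary function of the
previous answers. It \emph{resolves} a set $G$ at scale $\delta$ if any two points
of $G$ that produce the same answers are within $\delta$ in the maximum norm.

\begin{prop}\label{prop:tame}
Let $\mathcal F$ be a definable family of real functions on $[0,1]^D$ and let
$0\le m<D$. There is a constant $C$ such that, for all $\delta\in(0,1]$, every
Borel set resolved at scale $\delta$ by a strategy of length $m$ has volume at
most $C\delta^{D-m}$.
\end{prop}

The proof, in Appendix \ref{ap:tame}, slices the set along one query at a time.
It controls the resulting Jacobian by following a curve of nearly minimal
gradient, a device from Kurdyka's work \cite{Kur}. In Appendix \ref{ap:lower} we
deduce the following bounds.

\begin{theorem}\label{thm:lower}
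Fix $g\in C(\Ball^k)$, $d>k$ and $\beta>0$. Suppose that for every $\delta>0$
some algorithm with $m$ pooled queries recovers $V$ to accuracy $\delta$ with
probability at least $\beta$, for each $A$. Then:
\begin{enumerate}
\item $m\ge p(g)(d-k)$.
\item If $g$ is definable and the pool sizes are bounded independently of
$\delta$, then $m\ge k(d-k)$.
\item If the algorithms are deterministic and non-adaptive, then $m\ge k(d-k)$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:lower}(1) together answer our question.

\begin{corollary}\label{cor}
For every admissible class $\G$, with $p=p(\G)$, and every $d>k$,
\[
 p(d-k)\ \le\ m^*(\G,d)\ \le\ p(d-k)+\frac{p(p+1)}2+2(k-p).
\]
In particular, $m^*(\G,d)$ is bounded in $d$ if and only if no profile in $\G$ has
a non-zero polynomial direction.
\end{corollary}

Table \ref{tab} lists some examples. The first, second and last rows are the test
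functions of \cite{TC}. Their experiments show the linear growth in $d$ or $k$
that Theorem \ref{thm:lower}(2) requires of bounded pools at high accuracy. Among
these three, only the quadratic needs a number of measurements that grows with $d$
when larger pools are allowed.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Profile & $p$ & Bounded pools & $m^*$\\ \hline
$(1+e^{-y})^{-1}$ & $0$ & $\ge d-1$ & $\le2$\\
Sum of $k$ Gaussian atoms & $0$ & $\ge k(d-k)$ & $\le2k$\\
$\sum_n\max(y_n,0)$ & $0$ & $\ge k(d-k)$ & $\le2k$\\
$e^{-|y|^2}$ & $0$ & $\ge k(d-k)$ & $\le2k$\\
$y_1e^{y_2}$ & $1$ & $\ge2(d-2)$ & $d+O(1)$\\
$|y-y_0|^2$ & $k$ & $\ge k(d-k)$ & $k(d-k)+O(k^2)$\\ \hline
\end{tabular}
\medskip
\caption{Number of pooled queries needed to recover $V$ to arbitrary accuracy.}
\label{tab}
\end{table}

\begin{remark}
(i) The profiles $|y|^2$ and $e^{-|y|^2}$ are equivalent for exact point queries,
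since either value determines the other. For pooled queries they lie at opposite
ends of Corollary \ref{cor}.

(ii) Corollary \ref{cor} remains true if arbitrary linear functionals of $f$ are
allowed. The functions used to prove Theorem \ref{thm:lower}(1) span a
finite-dimensional space, on which every linear functional is a pooled query.

(iii) The accuracy at which Theorem \ref{thm:lower} takes effect may depend on
$d$. We do not prove these lower bounds for fixed $\delta$ as $d\to\infty$.
\end{remark}

\section{Conclusions}

We have determined the number of linear measurements needed to find the subspace
of a multi-ridge function, up to an additive term independent of the ambient
dimension. Each polynomial direction of the profile costs about $d$ measurements,
and each remaining direction costs at most two. For additive models with logistic
or Gaussian atoms, a dimension-free count is attained with polynomial pool size,
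precision and running time.

Three questions remain open. We do not know whether pools of polynomial size
suffice for non-additive analytic profiles with $p=0$, or whether adaptivity can
be removed from Theorem \ref{thm:main}. It would also be interesting to close the
gap between $t$ and $t^2$ in the precision required by $O(d/t)$ queries.

\appendix

\section{Proof of Lemma \ref{lem:exp}}\label{ap:exp}
\begin{proof}
Condition on all coordinates of $w$ except $w_i$. Almost surely, $F$ is then a
non-zero polynomial in $w_i$, with roots $z_1,\dots,z_{\ell'}$, where
$\ell'\le\ell$. Put $r_\nu=1/(w_i-z_\nu)$. Then
\[
 \zeta_i=\frac1\ell\sum_\nu r_\nu,\qquad
 \frac{F(w+\tau e_i/\ell)}{F(w)}=\prod_\nu\Bigl(1+\frac{\tau r_\nu}\ell\Bigr).
\]
The density of $w_i$ is at most $1/\pi$. For $0<a<2$ the conditional expectation
therefore satisfies
\[
 \E|r_\nu|^a\le1+\frac1\pi\int_{|z|<1}|z|^{-a}\,d^2z=1+\frac2{2-a}.
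\]
Taking $a=1$ gives $\E|\zeta_i|\le3$. Taking $a=3/2$ gives
$\E Z_i\le5\ell^{-1/2}$ for $Z_i=\sum_\nu|r_\nu/\ell|^{3/2}$.

If $|\tau|^{3/2}Z_i\le1/4$, then each $u_\nu=\tau r_\nu/\ell$ has modulus less
than $1/2$, and
\[
 \Bigl|\sum_\nu\bigl(\log(1+u_\nu)-u_\nu\bigr)\Bigr|
 \le\sum_\nu|u_\nu|^2\le|\tau|^{3/2}Z_i .
\]
The claim follows from $|e^u-1|\le2|u|$ for $|u|\le1$.
\end{proof}

\section{Proof of Proposition \ref{prop:two}}\label{ap:two}
\begin{proof}
Put $R=12n/\delta$ and $h=\delta/\sqrt n$. Tile $\C$ by a grid of squares of side
$h$, and keep those that meet the disc of radius $R+2$ about $0$. Shrink each of
them about its centre to a closed square with a fraction $1-\delta/(4n)$ of its
area. Call the resulting squares $Q_0,\dots,Q_{B-1}$.

These squares are disjoint and their union has connected complement. By Runge's
theorem there is a polynomial $q$ such that
\begin{equation}\label{eq:runge}
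 \max_{z\in Q_j}|q(z)-j|<\frac{\delta}{20B^n},\qquad j=0,\dots,B-1 .
\end{equation}
As $\tau\downarrow0$, the function $(e^{\tau z}-1)/\tau$ tends to $z$ uniformly
on compact sets. Substituting it for $z$, we may assume that \eqref{eq:runge}
holds for a finite exponential sum $q(z)=\sum_\nu q_\nu e^{\nu\tau z}$. None of
these choices depends on $\ell$ or $F$.

Draw $\theta$ uniformly from one square of the grid that contains $0$,
independently of $w$, and set
\[
 \Lambda(F)=\sum_{i=1}^nB^{i-1}\sum_\nu q_\nu e^{\nu\tau\theta}
 F(w+\nu\tau e_i/\ell).
\]
The two measurements are $\re F(w)$ and $\re\Lambda(F)$. Both are real linear
functionals of the coefficients of $F$. We discard four events, each of
probability at most $\delta/4$.

First, by Lemma \ref{lem:exp} and Markov's inequality, we may assume
$|\zeta_i|\le R$ for all $i$.

Second, given such a $w$, each $\zeta_i+\theta$ is uniform modulo the grid and
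lies in the disc of radius $R+2$. We may thus assume
$\zeta_i+\theta\in Q_{j_i}$ for some $j_i$, for every $i$. Put
$J=\sum_iB^{i-1}j_i$. By \eqref{eq:runge},
\[
 \Bigl|\sum_iB^{i-1}q(\zeta_i+\theta)-J\Bigr|\le\delta/20 .
\]

Third, we may assume $Z_i\le20n\delta^{-1}\ell^{-1/2}$ for all $i$. The finitely
many terms $B^{i-1}q_\nu e^{\nu\tau(\zeta_i+\theta)}$ are bounded in terms of $n$
and $\delta$. For $\ell$ large, depending only on $n$ and $\delta$, Lemma
\ref{lem:exp} gives
\[
 \Bigl|\frac{\Lambda(F)}{F(w)}-\sum_iB^{i-1}q(\zeta_i+\theta)\Bigr|\le\delta/20 .
\]
Consequently $|\Lambda(F)-JF(w)|\le(\delta/10)|F(w)|$.

Fourth, $F(e^{\mathrm i\varphi}w)=e^{\mathrm i\ell\varphi}F(w)$, so the argument
of $F(w)$ is uniformly distributed. Since $(2/\pi)\arcsin x\le x$ on $[0,1]$, we
may assume $|\re F(w)|\ge(\delta/4)|F(w)|$.

It follows that
\[
 \Bigl|\frac{\re\Lambda(F)}{\re F(w)}-J\Bigr|\le\frac25 .
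\]
Rounding recovers $J$, whose digits in base $B$ are the $j_i$. Let
$\widehat\zeta_i$ be the centre of $Q_{j_i}$ minus $\theta$. Then
$|\widehat\zeta-\zeta|\le h\sqrt n=\delta$.
\end{proof}

\section{Proof of Lemma \ref{lem:step}}\label{ap:step}
\begin{proof}
Let $w_0$ be standard complex Gaussian in $\C^d$. Choose $R\ge1$ with
$\Prob(|w_0|>R)\le\delta/3$, and put $\delta'=\delta/(8R)$. If $j<k-p$, let $\ell$
be the degree given by Proposition \ref{prop:two} for $n=d-j$ and tolerance
$\delta'$. Otherwise let $\ell=1$.

\emph{Choice of test functions.} For $\eta\in[0,1]$, let $\mathcal K_\eta$ be the
compact set of tuples $\omega=(g,A,v_1,\dots,v_j)$ such that $g\in\G$,
$AA^T=I_k$, and the $v_i$ are orthonormal with $\dist(v_i,V)\le\eta$. Write
$Q=I-\sum_iv_iv_i^T$ for the projection onto $S^\perp$.

Let $\omega\in\mathcal K_0$, so that $V\cap S^\perp$ has dimension $k-j$. This
space contains a vector $x$ with $\partial_{Ax}^\ell g\ne0$. For $j<k-p$ the reason
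is that $k-j>p(g)$. For $j\ge k-p$ we have $\ell=1$, and any $x\neq0$ will do by
admissibility. Thus $f$ fails to be a polynomial of degree less than $\ell$ on
some chord parallel to $x$, and $\partial_x^\ell f\neq0$. Hence
$F_\psi(Qx)=F_\psi(x)\ne0$ for some $\psi$.

For fixed $\psi$, the condition $F_\psi\circ Q\not\equiv0$ defines an open subset
of $\mathcal K_1$. Finitely many of these sets, say those for
$\psi_1,\dots,\psi_N$, cover $\mathcal K_0$. Since the compact sets
$\mathcal K_\eta$ decrease to $\mathcal K_0$, the same sets cover
$\mathcal K_{\eta_0}$ for some $\eta_0>0$. The round uses
$\psi=\sum_i\xi_i\psi_i$, where the $\xi_i$ are independent and uniform on
$[-1,1]$. Write $F=F_\psi$ and $w=Qw_0$. The vector $w$ is standard complex
Gaussian in the complexification of $S^\perp$.

\emph{A uniform lower bound.} For $\omega\in\mathcal K_{\eta_0}$, the value $F(w)$
is a non-zero polynomial in $(\xi,w_0)$, so it is almost surely non-zero. The
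functions $\omega\mapsto\Prob(|F(w)|\le\kappa)$ are upper semicontinuous by Fatou's
lemma, and decrease pointwise to $0$ as $\kappa\downarrow0$. By compactness there
is $\kappa>0$ such that
\[
 \Prob(|F(w)|\le\kappa)<\delta/3\qquad\text{for all }\omega\in\mathcal K_{\eta_0}.
\]

\emph{Discretization.} Let $0<\eta\le\eta_0$ and $\omega\in\mathcal K_\eta$. The
possible functions $f$ are uniformly bounded and equicontinuous. A single
sufficiently fine grid therefore gives a form $\widetilde F=\widetilde F_\psi$
whose coefficients are within $\eta$ of those of $F$, for all $f$ and $\xi$. Below,
$C$ denotes constants independent of $\eta$, $\omega$ and $\xi$.

Assume $|w_0|\le R$ and $|F(w)|>\kappa$. Then $|\nabla F(w)|\le C$, and
\[
 |\widetilde F(w)-F(w)|+|\nabla\widetilde F(w)-\nabla F(w)|\le C\eta .
\]
By \eqref{eq:gradinV},
\[
 (I-P_V)Q\nabla F(w)=-\sum_{i\le j}\bigl(v_i^T\nabla F(w)\bigr)(I-P_V)v_i ,
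\]
which has norm at most $C\eta$. The vector \eqref{eq:zeta} for the restriction of
$\widetilde F$ to $S^\perp$ is $\zeta=Q\nabla\widetilde F(w)/(\ell\widetilde F(w))$.
We now fix $\eta$ so small that
\[
 |\widetilde F(w)|\ge\kappa/2,\qquad |(I-P_V)\zeta|\le C\eta/\kappa\le\delta' .
\]
Euler's identity gives $w^T\zeta=1$, so $|\zeta|\ge1/R$.

\emph{The new direction.} If $j<k-p$, apply Proposition \ref{prop:two}
conditionally on $\xi$, whenever the restricted form is non-zero. If $j\ge k-p$,
the round computes $\zeta$ exactly. In both cases, outside an event of total
probability at most $2\delta/3+\delta'\le\delta$, the preceding bounds hold and
$|\widehat\zeta-\zeta|\le\delta'$. The longer of $\re\widehat\zeta$ and
$\im\widehat\zeta$ then lies in $S^\perp$, is within $2\delta'$ of $V$, and has
norm at least $(1/R-\delta')/\sqrt2\ge1/(2R)$. After normalization its distance
from $V$ is at most $4R\delta'\le\delta$.
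\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}
\begin{proof}
Write $\eta(j,\delta)$ for the number given by Lemma \ref{lem:step}. Put
$\delta_k=\delta/k$ and $\delta_j=\min\{\delta_{j+1},\eta(j,\delta_{j+1})\}$ for
$j=k-1,\dots,0$. Run round $j$ with tolerance $\delta_{j+1}$. If all earlier rounds
succeed, then $\dist(v_i,V)\le\delta_i\le\delta_j$ for $i\le j$, so the lemma
applies. With probability at least $1-\delta$ we obtain $k$ orthonormal vectors,
each within $\delta/k$ of $V$. As $V$ and $\widehat V$ have the same dimension,
\[
 \|P_V-P_{\widehat V}\|=\|(I-P_V)P_{\widehat V}\|\le\delta .
\]
The number of queries is $2(k-p)+\sum_{j=k-p}^{k-1}(d-j)$, which is the stated
value.

For the second assertion, run the algorithm with tolerance
$\delta/(2\max\{1,C_2\})$ and put $\widehat g(y)=f(\widehat A^Ty)$, as in
\cite{FSV,TC}. For $x\in\Ball^d$,
\[
 |f(x)-\widehat g(\widehat Ax)|\le C_2\|A(I-P_{\widehat V})\|\le\delta/2 .
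\]
Each value of $\widehat g$ is a point query, and $\nabla\widehat g$ is
$C_2$-Lipschitz on $\Ball^k$. Local affine interpolation at spacing of order
$\sqrt\delta$ approximates $\widehat g$ within $\delta/2$ from $C\delta^{-k/2}$
values.
\end{proof}

\section{Proof of Theorem \ref{thm:efficient}}\label{ap:efficient}
\begin{proof}
With a sufficiently large absolute constant $C_0$, set
\begin{gather*}
 R=\frac{C_0k^2}{\delta}\log\frac{2kd}\delta,\qquad h=\frac\delta{4R},\qquad
 B=\Bigl\lceil\frac{2R}h\Bigr\rceil+1,\qquad
 \gamma=\frac{\delta h^2}{16ktR^2},\\
 \kappa=\frac{\gamma h}{3R},\qquad
 N=\Bigl\lceil\frac1\kappa\log\frac{16B^{t+1}}\kappa\Bigr\rceil,\qquad
 \ell=4N+1+2k .
\end{gather*}
Then $\ell$ obeys the stated bound, and $\ell\ge\max\{R,2k,t\log B\}$. Put
$E=(\ell d)^\ell$. Implied constants below depend at most on $K$. Split
$\{1,\dots,d\}$ into $\lceil d/t\rceil$ intervals $I$ of length at most $t$.

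\emph{Step 1: random directions.} Draw independently real Gaussian vectors
$w,w'\sim N(0,I_d)$, a Haar orthogonal matrix $O$, and $\theta$ uniform on
$[0,h)$. Let $u_i=\sqrt d\,Oe_i$ and
\[
 s_n=a_n^Tw,\qquad \rho_n=\frac{a_n^Tw'}{s_n},\qquad
 r_{ni}=\frac{a_n^Tu_i}{s_n},\qquad
 \beta_n=g_n^{(\ell)}(0)+s_ng_n^{(\ell+1)}(0).
\]
With probability at least $1-\delta/2$, for all $i$, $n$ and $n'\ne n$,
\begin{equation}\label{eq:good}
\begin{gathered}
 R^{-1}\le|s_n|\le R,\qquad |\rho_n|,|r_{ni}|\le R,\qquad
 |\rho_n-\rho_{n'}|\ge R^{-1},\\
 |\beta_n|\ge(2\ell)^{-K\ell}/R,\qquad |w|,|w'|\le R\sqrt d .
\end{gathered}
\end{equation}
This follows from a union bound and the following facts. The $s_n$ are standard
normal, the $\rho_n$ are independent standard Cauchy variables, and
$\Prob(|a_n^Tu_i|>x)\le2e^{-x^2/2}$. Also, for real $(x,y)\ne0$ and $R\ge4$,
\[
 \Prob\bigl(|x+s_ny|<(|x|+|y|)/R\bigr)\le C/R
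\]
with an absolute constant $C$. Indeed, for $y\neq0$ this event confines $s_n$ to an
interval of length $2(1+|z|)/R$ about $z=-x/y$, on which the normal density is
$O(1/(1+|z|))$. We assume \eqref{eq:good} from now on; it does not involve
$\theta$. The algorithm aborts if $w$ or $w'$ violates its bound.

\emph{Step 2: a polynomial quantizer.} With $T_N$ the Chebyshev polynomial, let
\[
 H(x)=\frac{\int_{-1}^xT_N(1+\kappa^2-s^2)^2\,ds}
 {\int_{-1}^1T_N(1+\kappa^2-s^2)^2\,ds}.
\]
The integrand is at most $1$ for $\kappa\le|s|\le1$, and at least
$(1+\kappa)^{2N}/4$ for $|s|\le\kappa/2$. For $\kappa\le|x|\le1$ we obtain
\[
 |H(x)-\mathbf 1_{x>0}|\le4\kappa^{-1}(1+\kappa)^{-2N}\le B^{-t-1}/4 .
\]
Define the following polynomial of degree at most $4N+1$:
\[
 q(r)=\sum_{j=1}^{B-1}H\Bigl(\frac{r+R+\theta-jh}{3R}\Bigr)=\sum_\nu q_\nu r^\nu .
\]
On $[-R,R]$ we have $0\le q\le B$. Expanding in Chebyshev polynomials on $[-1,1]$
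gives $\sum_\nu|q_\nu|\le Be^{O(\ell)}$.

Call $(n,I)$ \emph{good} if $\dist(r_{ni}+R+\theta,h\mathbb Z)\ge\gamma h$ for all
$i\in I$. Put
\[
 \lambda_{nI}=\sum_{i\in I}B^{i-\min I}q(r_{ni}).
\]
If $(n,I)$ is good, then $\lambda_{nI}$ is within $1/4$ of the integer whose digits
in base $B$ are $\lfloor(r_{ni}+R+\theta)/h\rfloor$, $i\in I$.

\emph{Step 3: ideal measurements.} Consider, for $0\le j<2k$,
\[
 Y_j=(1+\partial_w)\,\partial_{w'}^j\partial_w^{\ell-j}f(0),
\]
and, for each $I$ and $0\le j<k$,
\[
 Y_{I,j}=(1+\partial_w)\sum_{i\in I}B^{i-\min I}\sum_\nu q_\nu\,
 \partial_{u_i}^\nu\partial_{w'}^j\partial_w^{\ell-j-\nu}f(0).
\]
These are $k(2+\lceil d/t\rceil)$ linear functionals. With $c_n=\beta_ns_n^\ell$,
the chain rule gives
\[
 Y_j=\sum_nc_n\rho_n^j,\qquad Y_{I,j}=\sum_nc_n\lambda_{nI}\rho_n^j .
\]
Let $W=(\rho_n^j)_{0\le j<k,\,1\le n\le k}$. The $k\times k$ Hankel matrices
$\mathsf H_0=(Y_{i+j})$ and $\mathsf H_1=(Y_{i+j+1})$ satisfy
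\[
 \mathsf H_0=W\diag(c_n)W^T,\qquad
 \mathsf H_1\mathsf H_0^{-1}=W\diag(\rho_n)W^{-1}.
\]
The decoder finds the $\rho_n$ as eigenvalues. It then applies $W^{-1}$ to
$(Y_j)_{j<k}$ and to $(Y_{I,j})_{j<k}$, and divides to obtain $\lambda_{nI}$.

By \eqref{eq:atoms}, \eqref{eq:good} and Lagrange's formula for $W^{-1}$, each of
$|c_n|$, $|c_n|^{-1}$, $|\lambda_{nI}|$, $\|W\|$ and $\|W^{-1}\|$ is at most
$E^{O(1)}$. Suppose that all measurements have error at most $\eta=E^{-C_1}$, with
$C_1$ large. Then $\mathsf H_1\mathsf H_0^{-1}$ changes by at most $E^{O(1)}\eta$.
Conjugating by $W$ and applying Gershgorin's theorem, we find exactly one
perturbed eigenvalue within $E^{O(1)}\eta$ of each $\rho_n$, because the $\rho_n$
are $1/R$-separated. The linear solves and the divisions multiply the error by at
most $E^{O(1)}$. For a suitable $C_1=C_1(K)$, every $\lambda_{nI}$ is thus
obtained within $1/8$, up to a common permutation of the indices $n$.

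\emph{Step 4: realization by pooled queries.} Each ideal measurement is a
combination of derivatives $\partial_{v_1}\cdots\partial_{v_L}f(0)$, with
$L\in\{\ell,\ell+1\}$ and $|v_i|\le R\sqrt d$. The absolute values of the
coefficients sum to at most $E^{O(1)}$. Write $\Delta_vf=f(\cdot+v)-f$ and
\[
 G(\epsilon)=\epsilon^{-L}\Delta_{\epsilon v_1}\cdots\Delta_{\epsilon v_L}f(0)
 =\int_{[0,1]^L}(\partial_{v_1}\cdots\partial_{v_L}f)
 \Bigl(\epsilon\sum_i\tau_iv_i\Bigr)d\tau .
\]
The integral is smooth for $|\epsilon|\le(LR\sqrt d)^{-1}$, and $G(0)$ is the
required derivative. On this interval $|G^{(\ell)}|\le E^{O(1)}$ by
\eqref{eq:atoms}. Bounding the $\ell$-th finite difference of $G$ gives
\[
 \Bigl|G(0)-\sum_{\sigma=1}^\ell(-1)^{\sigma-1}\binom\ell\sigma
 G(\sigma\epsilon)\Bigr|\le\epsilon^\ell E^{O(1)},
\]
provided that $\ell\epsilon$ lies in the interval. Take $\epsilon=(\ell d)^{-C_2}$
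with $C_2=C_2(K)$ large. This turns each ideal measurement into one pooled query
with discretization error at most $\eta/2$.

The points of the pool lie in $\Ball^d$ and have the form
$\sigma\epsilon(\nu u_i+jw'+j'w)$, with $i\in I$ and non-negative integers
$\sigma,\nu\le\ell$, $j<2k$ and $j'\le\ell+1$. There are $O(kt\ell^3)$ of them.
The absolute values of the weights sum to at most $E^{O(1)}$. Precision
$b=O(\log E)$ therefore keeps the oracle error below $\eta/2$.

\emph{Step 5: decoding.} Round the estimate of $\lambda_{nI}$, reduce it modulo
$B^{|I|}$, and read its digits $j_{ni}$. Let $\widehat r_{ni}$ be the point of
$[-R,R]$ nearest to $j_{ni}h-R-\theta$. Then $|\widehat r_{ni}-r_{ni}|$ is at most
$h$ if $(n,I)$ is good, and at most $2R$ otherwise.

Over the choice of $\theta$, each $(n,I)$ fails to be good with probability at most
$2t\gamma$. By Markov's inequality, with probability at least $1-\delta/2$, at most
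$4t\gamma kd/\delta=dh^2/(4R^2)$ pairs $(n,i)$ belong to blocks that are not good.
In that case $\sum_i(\widehat r_{ni}-r_{ni})^2\le2dh^2$ for every $n$. Since
$d^{-1}\sum_ir_{ni}u_i=a_n/s_n$, we get
\[
 \Bigl|\frac1d\sum_i\widehat r_{ni}u_i-\frac{a_n}{s_n}\Bigr|\le\sqrt2\,h .
\]
As $|a_n/s_n|\ge1/R$, normalization gives a vector within $2\sqrt2\,hR\le\delta$
of $\operatorname{sign}(s_n)a_n$.

Building the queries and decoding them require polynomial arithmetic, linear
algebra, and the eigenvalues of one $k\times k$ matrix to $O(\log E)$ bits. All of
these take polynomially many operations.
\end{proof}

\section{Proof of Proposition \ref{prop:tame}}\label{ap:tame}
We use four standard facts about o-minimal structures
\cite[Chapters 3, 6 and 7]{vdD}.
\begin{itemize}
\item[(O1)] A definable function on a cube is $C^1$ outside a closed definable set
of measure zero.
\item[(O2)] The finite members of a definable family of sets have bounded
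cardinality.
\item[(O3)] A point can be chosen from each non-empty member of a definable family
of sets, as a definable function of the parameter.
\item[(O4)] For a definable family of univariate functions, each domain splits into
a bounded number of points and open intervals, with the function $C^1$ and monotone
on each interval.
\end{itemize}

\begin{proof}
We use induction on $m$, for all $D>m$ and all families at once. For $m=0$ the set
$G$ has diameter at most $\delta$, and its volume is at most $\delta^D$.

Let $m\ge1$ and let $\phi\in\mathcal F$ be the first query. All constants below are
independent of $\phi$, the strategy and $\delta$. Let $\Omega$ be the set of
interior points near which $\phi$ is $C^1$. It has full measure by (O1), and is
covered by
\begin{align*}
 \Omega_0&=\{x\in\Omega:\nabla\phi(x)=0\},\\
 \Omega_i&=\{x\in\Omega:|\partial_i\phi(x)|=\|\nabla\phi(x)\|_\infty>0\},
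 \qquad i=1,\dots,D .
\end{align*}

\emph{Critical points.} The set $\phi(\Omega_0)$ is finite. Otherwise (O3) and (O4)
would give a $C^1$ curve $\sigma$ in $\Omega_0$ with $\phi(\sigma(y))=y$ on an
interval, and differentiation would give $0=1$. By (O2), the cardinality of
$\phi(\Omega_0)$ is bounded. For each $y$, the set $G\cap\phi^{-1}(y)$ is resolved
by the strategy of length $m-1$ that follows the answer $y$. By induction,
$G\cap\Omega_0$ has volume $O(\delta^{D-m+1})$.

\emph{An integral bound.} Fix $i\ge1$. For $y\in\phi(\Omega_i)$ put
\[
 \mu(y)=\inf\{|\partial_i\phi(x)|:x\in\Omega_i,\ \phi(x)=y\}.
\]
We claim that
\begin{equation}\label{eq:talweg}
 \int_{\phi(\Omega_i)}\frac{dy}{\mu(y)}\le C .
\end{equation}
For $\varepsilon>0$, use (O3) to choose $\sigma(y)\in\Omega_i$ with
$\phi(\sigma(y))=y$ and $|\partial_i\phi(\sigma(y))|\le\mu(y)+\varepsilon$,
definably in $y$, $\varepsilon$ and the parameter of $\phi$. Except at finitely
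many $y$,
\[
 1=\nabla\phi(\sigma(y))^T\sigma'(y)\le(\mu(y)+\varepsilon)\|\sigma'(y)\|_1 .
\]
Each coordinate of $\sigma$ takes values in $[0,1]$ and, by (O4), has a bounded
number of monotone pieces. Hence $\int\|\sigma'\|_1\le C$ uniformly in
$\varepsilon$. Monotone convergence gives \eqref{eq:talweg}.

\emph{Slicing.} Let $x_{-i}$ denote $x$ without its $i$-th coordinate. The map
$x\mapsto(x_{-i},\phi(x))$ is a local diffeomorphism near each point of
$\Omega_i$, with Jacobian of modulus $|\partial_i\phi|$. Its fibres in $\Omega_i$
are discrete and definable, hence finite, and of bounded size by (O2). Ordering
each fibre by $x_i$ splits $\Omega_i$ into a bounded number of definable sets on
which the map is injective.

Let $\Omega'$ be one of these sets, let $X(z,y)$ be the inverse map on its image,
and put $G_y=\{z:X(z,y)\text{ is defined and lies in }G\}$. Changing variables,
\[
 \operatorname{vol}_D(G\cap\Omega')\le
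 \int_{\phi(\Omega_i)}\frac{\operatorname{vol}_{D-1}(G_y)}{\mu(y)}\,dy .
\]
Consider the functions $z\mapsto\phi'(X(z,y))$, extended by zero where $X$ is
undefined. As $\phi,\phi'\in\mathcal F$, $y$, $i$ and the piece $\Omega'$ vary, they
form one definable family on $[0,1]^{D-1}$. The part of our strategy that follows
the answer $y$ gives a strategy of length $m-1$ for this family, and it resolves
$G_y$ at scale $\delta$. By induction,
$\operatorname{vol}_{D-1}(G_y)=O(\delta^{D-m})$ uniformly in $y$. We conclude by
applying \eqref{eq:talweg} and summing over $i$ and the pieces.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{ap:lower}
\begin{proof}
For $1\le r\le k$, put $D=r(d-k)$ and identify $[0,1]^D$ with a set of
$r\times(d-k)$ matrices $M$. Let $A(M)$ consist of the two row blocks
\[
 A'(M)=(I_r+MM^T)^{-1/2}\,[\,I_r\ \ 0\ \ M\,],\qquad
 A''=[\,0\ \ I_{k-r}\ \ 0\,].
\]
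The rows of $A(M)$ are orthonormal, and $M\mapsto A(M)$ is continuous and
semialgebraic. The projection $P=A(M)^TA(M)$ has blocks
$P_{11}=(I_r+MM^T)^{-1}\succeq(1+D)^{-1}I_r$ and $P_{13}=P_{11}M$. Hence
$M=P_{11}^{-1}P_{13}$ is a Lipschitz function of $P$. In particular, if the same
output has accuracy $\delta$ for both $M$ and $\widetilde M$, then
$\|M-\widetilde M\|_\infty\le C\delta$, where $C$ depends only on $d$ and $k$.

Suppose that all queries, viewed as functions of $M$, lie in a definable family
that does not depend on $\delta$. Suppose also that $m<D$. For each value of the
random seed, the set of $M$ on which the algorithm succeeds is resolved at scale
$C\delta$. By Proposition \ref{prop:tame} and Fubini's theorem,
$\beta=O(\delta^{D-m})$. This is false for small $\delta$, so $m\ge D$. For parts
(1) and (2) it remains to exhibit the family.

(1) We may assume $r=p(g)\ge1$. After a rotation of $\R^k$, the space
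$\mathcal P(g)$ is spanned by the first $r$ coordinate vectors. Write $y=(y',y'')$
accordingly, and choose $\ell$ with $\partial_i^\ell g=0$ for $i\le r$. Then all
derivatives of $g$ of order $r\ell$ in $y'$ vanish. By mollification and
continuity, $g(\cdot,y'')$ agrees on each slice of the ball with a polynomial of
degree less than $r\ell$. For fixed $x$, the vector $A''x$ does not depend on $M$.
Thus $g(A(M)x)$ is a polynomial of degree less than $r\ell$ in the entries of
$A'(M)$, and so is every pooled query, whatever its size. These functions form a
semialgebraic family.

(2) Take $r=k$. If all pools have size at most $s$, the queries belong to the
definable family $M\mapsto\sum_{j\le s}c_jg(A(M)x_j)$, with parameters $c_j\in\R$
and $x_j\in\Ball^d$.

(3) Take $r=k$ again. The answers define a continuous map from $[0,1]^D$ to $\R^m$.
If $m<D$, the Borsuk--Ulam theorem gives two antipodal points of the inscribed
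sphere with the same answers. Their distance in the maximum norm is at least
$D^{-1/2}$, which exceeds $C\delta$ for small $\delta$. Hence $m\ge D$.
\end{proof}

\end{document}
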